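# The most stable clusterings are minimal cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David and von Luxburg (2008) bounded the instability of a clustering algorithm from above by the mass near its cluster boundaries. They gave counterexamples to the converse and left open which geometric property stability measures. We answer this question for all algorithms that commute with translations of the data, and hence for all algorithms based on Euclidean distances. First, for every density and every sample size, the converse holds with absolute constants, for a tube whose width is the precision to which a sample locates the distribution. Second, for continuous densities with finite Fisher information, the smallest instability with which such an algorithm can converge to a clustering $f$ is $\frac{2}{\sqrt{\pi n}}\mathrm{Cut}(f)+o(n^{-1/2})$. Here $\mathrm{Cut}(f)$ is the area of the cluster boundaries, weighted by the density and the Fisher information. Third, selecting the most stable balanced algorithm from a fixed list leads to a minimal balanced cut.

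## 1 Introduction

Clustering comes without labels against which a result could be tested. A common substitute is stability: one runs several algorithms, or one algorithm with several parameter values, on repeated samples and keeps the candidate whose output changes least (Ben-Hur et al., 2002, Lange et al., 2004). The procedure never says what a cluster is, so one would like to know which clusterings it prefers.

The first theoretical answers were negative. An algorithm that minimizes an objective function with a unique optimum becomes stable as the sample size $n$ grows, whether or not its clusters are meaningful (Ben-David et al., 2006, 2007). Shamir and Tishby (2008a,b) recovered information by multiplying the instability by $\sqrt n$. For $K$-means, and for other algorithms described by finitely many asymptotically normal parameters, the product converges to an integral over the cluster boundaries. The integrand contains the density, but also the variance of the particular algorithm, which might be small where the density is large.

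Ben-David and von Luxburg (2008) examined the conjecture that stable clusterings are those with boundaries in regions of low density. They proved that little mass in a tube around the boundary implies stability for large samples, and they constructed stable clusterings with heavy tubes. Their paper ends with two open questions. Which geometric principle lies behind stability? And does the most stable algorithm produce the best clustering in any sense? The missing implication reappears as Conjecture 4 in the survey of von Luxburg (2010). The later results that we know of concern particular methods, such as density level sets (Rinaldo et al., 2012) or prototype clustering under margin conditions (Li and Cao, 2026, Sabit and Anjum, 2026).

Our starting point is that the usual algorithms do not know where the origin is: if the data are shifted, the output shifts with them. A sample cannot reveal a very small shift of the distribution. The boundaries must therefore fluctuate by at least this amount, however the algorithm works. We develop this observation into answers to both questions.

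First, the outputs of any such algorithm are close to one clustering $\bar f$ that satisfies
$$P(\text{tube around the boundary of }\bar f)\le 30\,\mathrm{InStab}(n,P)+\frac{K}{12n}$$
(Theorem 3). This needs no objective function, no consistency and no large sample. It implies, for instance, that on a mixture of $M$ spherical Gaussians of equal variance, no such algorithm can return more than $M$ substantial clusters with instability much below $1/\sqrt n$, in any dimension.

Second, we find the exact price of a boundary. Over all such algorithms that converge to a given clustering $f$,
$$\min\ \liminf_{n\to\infty}\sqrt n\,\mathrm{InStab}(n,P)=\frac{2}{\sqrt\pi}\,\mathrm{Cut}(f)$$
(Theorems 6 and 8). The result extends to algorithms that also commute with rotations, scalings or other affine maps.

Third, the most stable balanced algorithms converge to the minimal balanced cuts, and stability-based selection finds such an algorithm from data (Theorem 9). Density-weighted boundary areas are known as the limits of graph cuts (Narayanan et al., 2006, García Trillos et al., 2016). Here one arises from the demand for stability alone.

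Several ideas come from earlier work. Exact symmetries were linked to instability by Ben-David et al. (2006), and Ng (2004) used equivariance for lower bounds in supervised learning. Theorem 6 is an analogue for partitions of the efficiency bound of Hájek (1970), and its proof borrows a device from the theory of phase transitions (Modica, 1987). The form of the limit, including the factor $2/\sqrt\pi$, is that found by Shamir and Tishby for individual algorithms. Lower bounds on instability also appear for classifiers (Sun et al., 2016) and, through isoperimetry in parameter space, for replicable mean estimation (Hopkins et al., 2024). Those are worst-case bounds over a class of distributions, whereas ours hold for each distribution separately.

## 2 Notation and ingredients

### 2.1 General setup

Let $P$ be a distribution on $\mathbb R^d$ with density $p$. A clustering is a Borel map $f:\mathbb R^d\to\{1,\dots,K\}$. Its clusters may be empty. We use the minimal matching distance under $P$,
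$$D(f,f'):=\min_\pi P(f\ne\pi\circ f'),$$
where $\pi$ ranges over the permutations of the labels.

An algorithm maps a sample $S=(X_1,\dots,X_n)$ and a random seed to a clustering $f_S$, jointly measurably in sample, seed and query point. Let $f_n,f_n'$ be the outputs for two independent samples from $P^n$ with independent seeds. Then
$$\mathrm{InStab}(n,P):=\mathbb E\,D(f_n,f_n').$$
The algorithm *converges to* $f$ if $D(f_n,f)\to0$ in probability. We write $P_n$ for the empirical measure. As in Ben-David and von Luxburg (2008), $B(f)$ is the set of discontinuities of $f$, and $T_\gamma(f):=\{x:\operatorname{dist}(x,B(f))\le\gamma\}$.

### 2.2 Equivariant algorithms

Fix a closed subgroup $G$ of the invertible affine maps of $\mathbb R^d$ that contains all translations. On a first reading one may take the translations only. We write $gP$ for the image of $P$ under $g$.

Let $c(S,x,y)$ be the probability over the seed that $f_S(x)=f_S(y)$. An algorithm is **equivariant** if
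$$c(gS,gx,gy)=c(S,x,y)\qquad\text{for all }g\in G\text{ and all }S,x,y.$$
Any algorithm that uses only the Euclidean distances among the sample and query points is equivariant under rigid motions. Examples are exact $K$-means, Lloyd's algorithm seeded with data points, spectral clustering and linkage methods. Here new points are assigned by nearest center or nearest neighbor, and ties are broken by index or at random.

Put $q_P(x,y):=\int c(S,x,y)\,dP^n(S)$. Our lower bounds use equivariance only through the identity
$$q_P(gx,gy)=q_{g^{-1}P}(x,y).\tag{1}$$

### 2.3 Information

For distributions $P,R$ with densities $p,r$, let $H(P,R):=\|\sqrt p-\sqrt r\|_2$. We use the standard bound
$$\mathrm{TV}(P^n,R^n)\le\big(1-(1-H(P,R)^2/2)^{2n}\big)^{1/2}\le\sqrt n\,H(P,R).\tag{2}$$
We also use that $G$ acts continuously on integrable densities in the $L^1$ norm.

Identify the Lie algebra of $G$ with $\mathbb R^m$. Each $\xi\in\mathbb R^m$ defines an affine vector field $v_\xi(x)=V(x)\xi$ with flow $e^{t\xi}\in G$. Following the variational definition of Fisher information (Huber, 1981), let $\mathcal L$ be the subspace of those $\xi$ for which some $s_\xi\in L^2(P)$ satisfies
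$$\int\nabla h\cdot v_\xi\,dP=\int h\,s_\xi\,dP\qquad\text{for all }h\in C_c^\infty(\mathbb R^d).\tag{3}$$
The information in direction $\xi\in\mathcal L$ is $I(\xi):=\int s_\xi^2\,dP$. For smooth $p$ the score is $s_\xi=-\operatorname{div}(pv_\xi)/p$.

We say that $P$ has **finite location information** if $\mathcal L$ contains all translations. Equivalently, $p\in W^{1,1}$ and the matrix $J:=\int_{p>0}\nabla p\nabla p^{\top}/p$ is finite. We denote its largest eigenvalue by $\lambda$.

**Proposition 1 (Properties of the information)**

1. *For $\xi\in\mathcal L$, the density of $e^{t\xi}P$ is differentiable in $L^1$ at $t=0$, with derivative $s_\xi p$. Moreover $\int s_\xi\,dP=0$, and $I(\xi)=0$ implies $e^{t\xi}P=P$ for all $t$.*
2. *If the location information is finite and $g$ is the translation by $a$, then $H(P,gP)\le\frac12\sqrt\lambda\,|a|$.*
3. *If $P$ is the convolution of any distribution with $N(0,\sigma^2\mathrm{Id})$, then $\lambda\le\sigma^{-2}$.*

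*Proof.* 1. We have $\frac{d}{dt}h(e^{t\xi}x)=\nabla(h\circ e^{t\xi})(x)\cdot v_\xi(x)$. Applying (3) to $h\circ e^{t\xi}$ gives $e^{t\xi}P-P=\int_0^te^{\tau\xi}(s_\xi P)\,d\tau$. The integrand is continuous in $L^1$, and all claims follow.

2. The function $\sqrt p$ has weak gradient $\nabla p/(2\sqrt p)$, and $\|\sqrt p(\cdot-a)-\sqrt p\|_2\le\|a\cdot\nabla\sqrt p\|_2$.

3. The vector $-\sigma^2\nabla p(X)/p(X)$ is the conditional expectation of the Gaussian summand given $X$. Apply Jensen's inequality. □

### 2.4 The cut of a clustering

In this subsection and in Section 4 we make the following assumption.

**(A)** *The density $p$ is continuous, and the identity is the only $g\in G$ with $gP=P$.*

The second condition always holds for the translation group.

By Proposition 1, $\mathcal L$ has a basis $\xi_1,\dots,\xi_l$ whose scores $s_1,\dots,s_l$ are orthonormal in $L^2(P)$. Write $v_j:=v_{\xi_j}$ and
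$$w(x,\nu):=\Big(\sum_{j}(\nu\cdot v_j(x))^2\Big)^{1/2}=\sup\{\nu\cdot v_\xi(x):\xi\in\mathcal L,\ I(\xi)\le1\}.$$
This is the largest speed at which a motion of unit information moves $x$ in direction $\nu$. For the translation group and finite location information, $w(x,\nu)=\sqrt{\nu^\top J^{-1}\nu}$.

Let $\Omega:=\{p>0\}$. For a Borel set $A$, and for a clustering $f$ with clusters $A_1,\dots,A_K$, define
$$\mathrm{Per}(A):=\sup\Big\{\int_A\sum_j\operatorname{div}(\zeta_jv_j)\,dx\ :\ \zeta\in C_c^\infty(\Omega;\mathbb R^l),\ |\zeta|\le p\Big\},$$
$$\mathrm{Cut}(f):=\frac12\sum_k\mathrm{Per}(A_k).$$
Suppose $A$ has locally finite perimeter in $\Omega$, with reduced boundary $\partial^*A$ and unit normal $\nu$. Then the Gauss–Green formula gives
$$\mathrm{Per}(A)=\int_{\partial^*A\cap\Omega}w(x,\nu(x))\,p(x)\,d\mathcal H^{d-1}(x).\tag{4}$$
So $\mathrm{Cut}(f)$ is the integral of $wp$ over the cluster boundaries, each counted once.

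We use three standard facts about such integrals (Ambrosio et al., 2000, Theorems 2.39 and 3.40; Maggi, 2012, Theorem 16.3).

- They are subadditive under unions and intersections of sets.
- The coarea formula $\int_0^1\mathrm{Per}(\{\kappa>r\})\,dr=\int w(x,\nabla\kappa)\,dP$ holds for compactly supported $\kappa\in W^{1,1}$ with values in $[0,1]$.
- Reshetnyak's continuity theorem: if functions of bounded variation converge in $L^1$ and their total variations converge, then so do the integrals, against their variation measures, of any bounded continuous function of position and normal.

Call a clustering *simple* if its clusters have finite perimeter in $\mathbb R^d$ and it equals 1 outside a ball. Call $f$ *admissible* if $\mathrm{Cut}(f)<\infty$ and either $P$ has finite location information or the clusters of $f$ have locally finite perimeter in $\mathbb R^d$.

**Proposition 2 (Approximation by simple clusterings)** *The clusters of an admissible clustering have locally finite perimeter in $\Omega$. There is a countable set $\mathcal S$ of simple clusterings, independent of $P$, such that for every admissible $f$ and every $\eta>0$, some $\varphi\in\mathcal S$ satisfies $D(\varphi,f)\le\eta$ and $\mathrm{Cut}(\varphi)\le\mathrm{Cut}(f)+\eta$.*

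*Proof.* The first claim needs proof only under finite location information. Let $z\in C_c^\infty(\Omega;\mathbb R^d)$ with $|z|\le p$. Let $\zeta(x)$ be the coordinates of the translation $z(x)$ in the basis $(\xi_j)$. Then $z=\sum_j\zeta_jv_j$ and $|\zeta|\le\sqrt\lambda\,p$, so $\int_A\operatorname{div}z\le\sqrt\lambda\,\mathrm{Per}(A)$. Since $p$ is locally bounded below on $\Omega$, the claim follows.

Next we cut off $f$. Let $\beta$ be smooth and increasing, with $\beta=0$ on $[0,1]$ and $\beta=1$ on $[2,\infty)$. Put $\kappa(x):=1-\beta(|x|/R)$ with $R\ge1$. As $w(x,\nu)\le C(1+|x|)|\nu|$, we have $\int w(x,\nabla\kappa)\,dP\le C'P(|x|\ge R)$. Under finite location information, multiply $\kappa$ by $\beta(p/t)$, so that its support is compact in $\Omega$. This adds at most $C(R)\int_{t<p<2t}|\nabla p|\,dx$, which tends to 0 with $t$.

By the coarea formula, some level set $O=\{\kappa>r\}$ has finite perimeter, with $\mathrm{Per}(O)$ and $1-P(O)$ as small as we wish. The clustering equal to $f$ on $O$ and to 1 elsewhere is simple. By subadditivity, its cut is at most $\mathrm{Cut}(f)+K\,\mathrm{Per}(O)$.

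Finally, for each integer $R$ consider the simple clusterings that equal 1 outside the ball of radius $R$ about the origin. Equip them with $L^1$ convergence together with convergence of the unweighted perimeters of the clusters. This space is separable, and $\mathrm{Cut}$ is continuous on it by Reshetnyak's theorem. Let $\mathcal S$ be a union of countable dense subsets, one for each $R$. □

## 3 Lower bounding instability by the mass in tubes

In this section $p$ is an arbitrary density and $n$ an arbitrary sample size.

### 3.1 Stability implies light tubes

Let $U_n$ be the connected component of the identity in
$$\Big\{g\in G: H(P,gP)<\frac1{5\sqrt n}\Big\}.$$
These are motions that $n$ points cannot reliably detect. The associated tube is
$$T_{U_n}(f):=\{x: f(gx)\ne f(x)\text{ for some }g\in U_n\}.$$
It is a projection of a Borel set, hence Lebesgue measurable.

**Theorem 3 (Low instability implies little mass near the boundary)** *Consider any equivariant algorithm and let $\varepsilon:=\mathrm{InStab}(n,P)$. There is a clustering $\bar f$ such that*
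$$\mathbb E\,D(f_n,\bar f)\le\varepsilon\qquad\text{and}\qquad P(T_{U_n}(\bar f))\le30\,\varepsilon+\frac K{12n}.$$
*If all clusters of $\bar f$ have mass greater than $30\varepsilon+1/(12n)$, the second bound improves to $10\varepsilon$.*

The clustering $\bar f$ is the plurality vote over repeated runs, as in bagged clustering (Dudoit and Fridlyand, 2003). The difficulty in the proof is that equivariance says nothing about labels, so a motion might carry one cluster into another. We exclude this by a connectedness argument.

*Proof.* By Fubini's theorem there is a clustering $f_0$ with $\mathbb E D(f_n,f_0)\le\varepsilon$. Label each output by an optimal matching with $f_0$. Let $\bar f(x)$ be the smallest label $k$ that maximizes $\Pr(f_n(x)=k)$, and put $e(x):=\Pr(f_n(x)\ne\bar f(x))$. Then
$$\mathbb E D(f_n,\bar f)\le\int e\,dP\le\int\Pr(f_n(x)\ne f_0(x))\,dP(x)\le\varepsilon .$$
Split each cluster $A_k$ of $\bar f$ into its core $C_k:=A_k\cap\{e\le1/10\}$ and the rest $R_k$. Markov's inequality gives $\sum_kP(R_k)\le10\varepsilon$.

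We first show that for $g\in U_n$,
$$gC_k\cap C_k\ne\emptyset\quad\Longrightarrow\quad gC_k\subset A_k.\tag{5}$$
Take $y\in C_k$ with $gy\in C_k$, and any $x\in C_k$. Then $q_P(x,y)\ge8/10$. By (1), (2) and $H(P,g^{-1}P)=H(P,gP)$, we get $q_P(gx,gy)>6/10$. The point $gy$ receives label $k$ with probability at least $9/10$. Hence $gx$ receives label $k$ with probability greater than $1/2$, and $gx\in A_k$.

Put $h:=1/(5\sqrt n)$, and call $k$ *large* if $P(C_k)>2P(R_k)+2h^2$. In that case $\sqrt{P(C_k)}>\sqrt{P(R_k)}+h$. Fix a large $k$ and consider the continuous function $m_k(g):=P(gC_k\cap C_k)$ on $U_n$. The triangle inequality in $L^2(gC_k)$ gives
$$\sqrt{P(gC_k)}\ge\sqrt{(gP)(gC_k)}-h=\sqrt{P(C_k)}-h.$$
So whenever $m_k(g)>0$, statement (5) yields
$$m_k(g)\ge P(gC_k)-P(R_k)\ge\big(\sqrt{P(C_k)}-h\big)^2-P(R_k)>0.$$
This bound does not depend on $g$. Since $U_n$ is connected and $m_k$ is positive at the identity, $m_k$ is positive on all of $U_n$. By (5), $C_k$ does not meet the tube. Therefore
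$$P(T_{U_n}(\bar f))\le\sum_kP(R_k)+\sum_{k\text{ not large}}\big(2P(R_k)+2h^2\big)\le30\varepsilon+\frac{2K}{25n}.$$
If $k$ is not large, then $P(A_k)\le3P(R_k)+2h^2\le30\varepsilon+1/(12n)$. This proves the last claim. □

### 3.2 Determining the width of the tube

**Corollary 4 (Converse for $\gamma$-tubes)** *Assume that $P$ has finite location information, and let $\gamma_n:=1/(3\sqrt{n\lambda})$. Then the clustering of Theorem 3 satisfies*
$$P(T_{\gamma_n}(\bar f))\le30\,\mathrm{InStab}(n,P)+\frac K{12n}.$$

*Proof.* By Proposition 1, $U_n$ contains all translations of length less than $2/(5\sqrt{n\lambda})$. If $x\notin T_{U_n}(\bar f)$, then $\bar f$ is constant on the open ball of this radius around $x$. Hence $x\notin T_{\gamma_n}(\bar f)$. □

This is the counterpart of Proposition 2 of Ben-David and von Luxburg (2008), which gives $\mathrm{InStab}\le2\delta+2P(T_\gamma(f))$ when the outputs are within boundary distance $\gamma$ of $f$ with probability $1-\delta$.

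**Data with added noise.** Suppose independent $N(0,\sigma^2\mathrm{Id})$ noise is added to data from an arbitrary distribution, and let $P$ be the law of the noisy points. By Proposition 1, the corollary holds with the known width $\sigma/(3\sqrt n)$. Stability then certifies a geometric property at a given sample size, with no assumption on the original distribution.

**High dimensions.** Rotations can make the tube much wider. Let $G$ be the group of rigid motions, and let $P$ be the law of $Y$ plus independent standard Gaussian noise, where $\mathbb EYY^\top\preceq R^2\mathrm{Id}$. For a rotation $g$ by the angle $t$ in any plane through the origin, joint convexity of $H^2$ gives
$$H(P,gP)^2\le\tfrac14\mathbb E|gY-Y|^2\le\tfrac12t^2R^2 .$$
Thus $U_n$ contains all these rotations with $|t|\le1/(4R\sqrt n)$. Typical points have norm at least of order $\sqrt d$. For $R\sqrt n\ge1$, they can therefore be moved by order $\sqrt{d/n}/R$ in every direction along their sphere. A stable clustering needs a margin of this size around most points.

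### 3.3 Application to the number of clusters

A distribution $Q$ with a density has *isoperimetric constant* $L$ if $\int|u|\,dQ\le L\int|\nabla u|\,dQ$ for all bounded Lipschitz $u$ with $Q(u=0)\ge1/2$. Every log-concave distribution has a finite constant (Bobkov, 1999). By Gaussian isoperimetry, $N(\mu,\sigma^2\mathrm{Id})$ has $L=\sigma\sqrt{\pi/2}$. Let $\mathrm{exc}_M(f)$ be the mass outside the $M$ heaviest clusters of $f$.

**Corollary 5 (Superfluous clusters cause instability)** *Let $P$ have finite location information and be a mixture of $M$ distributions with isoperimetric constant $L$. For every equivariant algorithm, with $\varepsilon:=\mathrm{InStab}(n,P)$,*
$$\mathbb E\,\mathrm{exc}_M(f_n)\le\varepsilon+\big(1+3L\sqrt{n\lambda}\big)\Big(30\varepsilon+\frac K{12n}\Big).$$
*For spherical Gaussian components of equal variance, the right side is at most $150\sqrt n\,\varepsilon+K/(2\sqrt n)$.*

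*Proof.* Let $T:=T_{\gamma_n}(\bar f)$. Let $Q$ be a component and $A$ a cluster of $\bar f$ with $Q(A)\le1/2$. The function
$$u(x):=\mathbf 1_A(x)\min\{1,\operatorname{dist}(x,B(\bar f))/\gamma_n\}$$
is $1/\gamma_n$-Lipschitz, because every segment that leaves $A$ meets $B(\bar f)$. It equals 1 on $A\setminus T$, and its gradient vanishes almost everywhere outside $A\cap T$. Hence $Q(A)\le(1+L/\gamma_n)\,Q(A\cap T)$.

This applies to all clusters but at most one. Summing over clusters and averaging over components gives $\mathrm{exc}_M(\bar f)\le(1+L/\gamma_n)P(T)$. Now use Corollary 4 and the fact that $\mathrm{exc}_M$ is 1-Lipschitz with respect to $D$. In the Gaussian case $L\sqrt\lambda\le\sqrt{\pi/2}$. □

In the Gaussian case, an algorithm that returns more than $M$ clusters of mass at least $\alpha$ thus has instability at least $\alpha/(300\sqrt n)$ as soon as $n\ge(K/\alpha)^2$. This threshold does not depend on the algorithm, the dimension, the variance, the weights or the means.

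## 4 The optimal instability in the large sample regime

Throughout this section we assume (A).

### 4.1 A sharp lower bound

**Theorem 6 (Instability is at least the cut)** *If an equivariant algorithm converges to $f$, then*
$$\liminf_{n\to\infty}\sqrt n\,\mathrm{InStab}(n,P)\ge\frac2{\sqrt\pi}\,\mathrm{Cut}(f).$$
*The same holds along any subsequence of sample sizes.*

The idea is as follows. The probability $u(x)$ that $x$ is assigned to a given cluster has to pass from 0 to 1 across the boundary. Equivariance limits how fast it can do so, and the transition contributes $\int u(1-u)\,dP$ to the instability.

*Proof.* Let $A_k$ be the clusters of $f$. Those of mass zero have $\mathrm{Per}(A_k)=0$. Let $\mathcal K$ index the others, and let $\alpha$ be their smallest mass. Label $f_n$ by an optimal matching with $f$, and call its clusters $B_k$. Primes refer to the second run.

*Step 1: separating the clusters.* The event $\mathcal E_n:=\{P(f_n\ne f)<\alpha/4\}$ has probability tending to 1. On $\mathcal E_n\cap\mathcal E_n'$, the identity matches $f_n$ and $f_n'$ with error less than $\alpha/2$. Any permutation that moves an element of $\mathcal K$ has error greater than $\alpha/2$. So on this event $D(f_n,f_n')\ge\frac12\sum_{k\in\mathcal K}P(B_k\triangle B_k')$. By independence,
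$$\mathrm{InStab}(n,P)\ge\sum_{k\in\mathcal K}\int a_{n,k}\,b_{n,k}\,dP,\tag{6}$$
where $a_{n,k}(x):=\Pr(\mathcal E_n,\ x\in B_k)$ and $b_{n,k}(x):=\Pr(\mathcal E_n,\ x\notin B_k)$. Fix $k\in\mathcal K$.

*Step 2: describing membership without labels.* Choose probability densities $\chi_n\in C_c^\infty(\mathbb R^d)$ that converge in $L^1$ to $p\mathbf 1_{A_k}/P(A_k)$. Let them do so slowly enough that $\|\operatorname{div}(\chi_nv_j)\|_1=o(\sqrt n)$ for all $j$. Put
$$u_n(x):=\int q_P(x,y)\chi_n(y)\,dy .$$
We have $|q_P(x,y)-\Pr(x\in B_k)|\le\Pr(y\notin B_k)$ and $\int\Pr(y\notin B_k)\chi_n(y)\,dy\to0$. Consequently
$$u_n\to\mathbf 1_{A_k}\ \text{in }L^1(P),\qquad\|a_{n,k}-u_n\|_\infty\to0,\qquad\|b_{n,k}-(1-u_n)\|_\infty\to0.\tag{7}$$

*Step 3: bounding the slope.* By (1) and a change of variables,
$$u_n(gx)=\iint c(S,x,y)\,\chi_n(gy)\,|\det g|\;dy\;d(g^{-1}P)^n(S).$$
Take $g=e^{t\xi}$ with $\xi\in\mathcal L$. The function $c$ is bounded, and by Proposition 1 the density against which it is integrated is differentiable in $L^1$. So for every $x$ the derivative $\partial_\xi u_n(x):=\frac d{dt}u_n(e^{t\xi}x)|_{t=0}$ exists, and
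$$\partial_\xi u_n(x)=\sqrt n\,\mathbb E[\Theta Z_n]+\int q_P(x,y)\operatorname{div}(\chi_nv_\xi)(y)\,dy.$$
Here $Z_n:=-n^{-1/2}\sum_is_\xi(X_i)$, and $\Theta:=\int c(S,x,y)\chi_n(y)\,dy$ takes values in $[0,1]$ and has mean $u_n(x)$. The derivative is linear in $\xi$ and bounded in $x$.

Let $I(\xi)=1$. For every real $z$ we have $\mathbb E[\Theta Z_n]\le z\,u_n(x)+\mathbb E(Z_n-z)_+$. The vector $(n^{-1/2}\sum_is_j(X_i))_{j\le l}$ converges in law to a standard Gaussian and has bounded second moments, so it converges in the Wasserstein-1 distance. Hence $\mathbb E(Z_n-z)_+=\mathbb E(Z-z)_++o(1)$, uniformly in $z$ and $\xi$, where $Z$ is standard normal with distribution function $\Phi$.

If $0<u_n(x)<1$, choose $z$ with $1-\Phi(z)=u_n(x)$. Then $z\,u_n(x)+\mathbb E(Z-z)_+=\Phi'(z)$. Write $\Gamma:=\Phi'\circ\Phi^{-1}$ and $\partial u:=(\partial_{\xi_j}u)_{j\le l}$. Taking the supremum over $\xi$ gives, uniformly over these $x$,
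$$|\partial u_n(x)|\le\sqrt n\,\big(\Gamma(u_n(x))+o(1)\big).\tag{8}$$

*Step 4: integrating across the boundary.* Let $\beta:[0,1]\to[0,1]$ be continuous with compact support in $(0,1)$, and put
$$\Psi(u):=\int_0^u\beta(t)\frac{t(1-t)}{\Gamma(t)}\,dt .$$
On the support of $\beta$, the quantities $t$, $1-t$ and $\Gamma(t)$ are bounded away from zero. So (7) and (8) give, uniformly in $x$,
$$|\partial(\Psi\circ u_n)|\le(1+o(1))\sqrt n\,a_{n,k}\,b_{n,k}.$$

Let $\zeta$ be a test field in the definition of $\mathrm{Per}$. Differentiate $\int\Psi(u_n(e^{t\xi_j}x))\,\zeta_j(x)\,dx$ at $t=0$, once directly and once after the substitution $y=e^{t\xi_j}x$. Summing over $j$ yields
$$\int\Psi(u_n)\sum_j\operatorname{div}(\zeta_jv_j)\,dx=-\int\zeta\cdot\partial(\Psi\circ u_n)\,dx\le(1+o(1))\sqrt n\int a_{n,k}b_{n,k}\,dP .$$
As $p$ is bounded below on the support of $\zeta$, the left side converges to $\Psi(1)\int_{A_k}\sum_j\operatorname{div}(\zeta_jv_j)\,dx$. The supremum of $\Psi(1)$ over $\beta$ is $\int_{\mathbb R}\Phi(1-\Phi)\,dz=1/\sqrt\pi$. Therefore
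$$\liminf_n\sqrt n\int a_{n,k}b_{n,k}\,dP\ge\frac1{\sqrt\pi}\mathrm{Per}(A_k).$$
Sum over $k$ and use (6). □

### 4.2 Algorithms that attain the bound

We now construct algorithms whose only source of instability is the estimation of one element of $G$. Let $\rho(P,R)$ be the supremum of $|P(E)-R(E)|$ over closed half-spaces $E$. This distance is invariant under $G$.

A **template** consists of five objects, each taken from a countable set that does not depend on $P$:

- a clustering $\varphi\in\mathcal S$;
- a distribution $Q$ from an $L^1$-dense set of densities;
- a map $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^m)$ from a set which, for each integer $R$, contains a $C^1$-dense subset of the maps supported in the ball of radius $R$;
- a vector $b\in\mathbb Q^m$;
- a rational number $r>0$.

The **template algorithm** looks for $g\in G$ such that
$$\rho(g^{-1}P_n,Q)\le r\qquad\text{and}\qquad\frac1n\sum_i\psi(g^{-1}X_i)=b.\tag{9}$$
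If there is exactly one solution, it returns $\varphi\circ g^{-1}$. Otherwise it returns the constant clustering. The pairs $(S,g)$ that satisfy (9) form a closed set, so the algorithm is measurable. Replacing $S$ by $g_0S$ replaces each solution $g$ by $g_0g$, so it is equivariant.

**Proposition 7 (Templates are nearly optimal)** *For every admissible $f$ and every $\varepsilon>0$, some template algorithm converges to a clustering within distance $\varepsilon$ of $f$ and satisfies*
$$\limsup_n\sqrt n\,\mathrm{InStab}(n,P)\le\frac2{\sqrt\pi}\mathrm{Cut}(f)+\varepsilon.$$

*Proof.* By Proposition 2 we may assume $f=\varphi\in\mathcal S$. Let $A_k$ be its clusters, and fix $0<\eta\le1/4$. Constants $C$ depend only on $P$, $G$ and $\varphi$.

*Step 1: choosing $\psi$.* Put $\psi^*:=\sum_js_j\xi_j$. Consider the subspace of $L^2(P)\times\mathbb R^m$ formed by the pairs $(h,\int V^\top\nabla h\,dP)$ with $h\in C_c^\infty$. By (3), its orthogonal complement is spanned by the pairs $(-s_j,\xi_j)$. For each $a\in\mathbb R^m$, the pair $(a\cdot\psi^*,a)$ is orthogonal to all of these, so it lies in the closure of the subspace. Applying this to the coordinate vectors, we find $\psi$ in our countable set, with Jacobian $\psi'$, such that
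$$\|\psi-\psi^*\|_{L^2(P)}<\eta,\qquad\Big\|\int\psi'\,V\,dP-\mathrm{Id}\Big\|<\eta .$$
Let $F(\theta):=\int\psi(e^{-\theta}x)\,dP(x)$, and let $F_n$ be its empirical version. Then $F'(0)=-\int\psi'V\,dP$. On a small closed ball $W\subset\mathbb R^m$ around 0, of radius at most $\eta$, we therefore have
$$\|F'(\theta)+\mathrm{Id}\|\le\eta,\qquad\|\psi\circ e^{-\theta}-\psi^*\|_{L^2(P)}\le\eta.\tag{10}$$

*Step 2: moving the boundary.* We claim that, after shrinking $W$, all $\theta,\theta'\in W$ satisfy
$$D(\varphi\circ e^{-\theta},\varphi\circ e^{-\theta'})\le\frac12\sum_k\int_{\partial^*A_k}\Big(|\nu\cdot v_{\theta-\theta'}|\,p+\eta|\theta-\theta'|\Big)d\mathcal H^{d-1}.\tag{11}$$
Let $u$ be smooth with compactly supported gradient, and let $\theta_t$, $0\le t\le1$, be the segment from $\theta'$ to $\theta$. Differentiating $u(e^{-\theta_t}x)$ in $t$ and substituting $y=e^{-\theta_t}x$ gives
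$$\int|u\circ e^{-\theta}-u\circ e^{-\theta'}|\,dP\le\int_0^1\!\!\int|\nabla u(y)\cdot M_{\theta_t}(y)(\theta-\theta')|\,dy\,dt.$$
Here $M_\theta(y):=p(e^\theta y)\,\det(\Lambda_\theta)\,\Lambda_\theta^{-1}\frac{\partial}{\partial\theta}(e^\theta y)$, and $\Lambda_\theta$ is the linear part of $e^\theta$. This matrix is continuous in $(\theta,y)$, and $M_0=pV$. For small $W$, it is thus within $\eta$ of $pV$ on a fixed compact neighborhood of the cluster boundaries. Let $u$ run through mollifications of $\mathbf 1_{A_k}$, apply Reshetnyak's theorem, and sum over $k$. This proves (11).

*Step 3: choosing $r$, $b$ and $Q$.* Suppose $g_i\in G$ and $\rho(g_iP,P)\to0$. Then $g_iP\to P$ weakly, by the Cramér–Wold theorem. The coefficients of the $g_i$ are bounded. Otherwise a normalized subsequence would converge to a nonzero affine map, and $|g_ix|\to\infty$ would hold along it for almost all $x$, contradicting tightness. Any limit point $g$ satisfies $gP=P$. It is therefore invertible, belongs to $G$, and is the identity by (A).

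Since $\exp(W)$ is a neighborhood of the identity in $G$, there is a rational $r>0$ such that
$$\rho(g^{-1}P,P)\le2r\quad\Longrightarrow\quad g\in\exp(W).\tag{12}$$
By (10), $F$ is a local diffeomorphism at 0. So we can choose $\theta_0$ in the interior of $W$ such that $b:=F(\theta_0)$ is rational and $\rho(e^{-\theta_0}P,P)<r/3$. Choose $Q$ with $\rho(Q,P)\le r/3$. This completes the template.

*Step 4: solving (9).* Put $Y_n:=F_n(\theta_0)-b$. Let $\mathcal G_n$ be the event that
$$\rho(P_n,P)\le r/3,\qquad\sup_W\|F_n'+\mathrm{Id}\|\le2\eta,\qquad|Y_n|\le n^{-1/4}.$$
It fails with probability $O(e^{-c\sqrt n})$ for some $c>0$. For the first condition this follows from the Vapnik–Chervonenkis inequality. For the others, use Hoeffding's inequality at $\theta_0$ and on a finite net of $W$, noting that $\psi(e^{-\theta}x)$ and its first two $\theta$-derivatives are bounded on $W\times\mathbb R^d$.

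On $\mathcal G_n$, the map $\theta\mapsto\theta+F_n(\theta)-b$ is $2\eta$-Lipschitz on $W$ and sends $\theta_0$ to $\theta_0+Y_n$. For large $n$ it maps the ball of radius $2|Y_n|$ around $\theta_0$ into itself. It thus has exactly one fixed point $\hat\theta$ in $W$, and
$$|\hat\theta-\theta_0-Y_n|\le4\eta|Y_n|.\tag{13}$$
For large $n$ we also have $\rho(e^{-\hat\theta}P,P)\le r/3$, so $e^{\hat\theta}$ solves (9). Any solution $g$ satisfies $\rho(g^{-1}P,P)\le5r/3$. By (12) it equals $e^\theta$ for a fixed point $\theta\in W$. So the solution is unique, and the output is $\varphi\circ e^{-\hat\theta}$. By (11), the algorithm converges to $\varphi\circ e^{-\theta_0}$, which is within $C\eta$ of $\varphi$.

*Step 5: computing the instability.* Let $Z_n^*:=n^{-1/2}\sum_i\psi^*(X_i)$. By (10), $\mathbb E|\sqrt nY_n-Z_n^*|^2\le\eta^2$. Together with (13) this gives
$$\mathbb E\big[\mathbf 1_{\mathcal G_n}|\sqrt n(\hat\theta-\theta_0)-Z_n^*|\big]\le C\eta .$$
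Let $\Delta_n$ be the difference of two independent copies of $Z_n^*$. Applying (11) to two runs,
$$\sqrt n\,\mathrm{InStab}(n,P)\le\frac12\sum_k\int_{\partial^*A_k}\mathbb E|\nu\cdot V(x)\Delta_n|\;p\;d\mathcal H^{d-1}+C\eta+o(1).$$
The variable $\nu\cdot V(x)\Delta_n$ is a normalized sum of i.i.d. centered terms with variance $2w(x,\nu)^2$. Its absolute mean is at most $\sqrt2\,w(x,\nu)$ and tends to $\frac2{\sqrt\pi}w(x,\nu)$. By dominated convergence and (4), the right side tends to $\frac2{\sqrt\pi}\mathrm{Cut}(\varphi)+C\eta$. Take $\eta$ small. □

**Theorem 8 (The optimal instability equals the cut)** *For every admissible $f$ there is an equivariant algorithm that converges to $f$ and satisfies*
$$\sqrt n\,\mathrm{InStab}(n,P)\to\frac2{\sqrt\pi}\mathrm{Cut}(f).$$

*Proof.* For each $i$ take the algorithm of Proposition 7 with $\varepsilon=1/i$. Choose $n_1<n_2<\dots$ such that for $n\ge n_i$ the $i$-th algorithm satisfies $\mathbb ED(f_n,f)\le2/i$ and $\sqrt n\,\mathrm{InStab}\le\frac2{\sqrt\pi}\mathrm{Cut}(f)+2/i$. Use it for $n_i\le n<n_{i+1}$. Theorem 6 gives the matching lower bound. □

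### 4.3 Selecting the most stable algorithm

The algorithm in Theorem 8 is chosen with knowledge of $P$. We now show that comparing estimated stabilities can replace this knowledge.

A constant clustering is perfectly stable, so a balance requirement is needed. Fix $0<\alpha<1/K$. Let $\mathrm{Cut}_\alpha$ be the infimum of $\mathrm{Cut}$ over the clusterings whose $K$ clusters all have mass at least $\alpha$, and let $\mathcal M_\alpha$ be the set of minimizers. Concentric shells show that $\mathrm{Cut}_\alpha<\infty$. The balance of an algorithm is $\mathrm{bal}(n,P):=\mathbb E\min_kP(f_n=k)$. The algorithm is *$\alpha$-balanced* if $\liminf_n\mathrm{bal}(n,P)\ge\alpha$.

**The selection rule.** Let $\mathcal A_1\subset\mathcal A_2\subset\dots$ be sets of equivariant algorithms with $1\le|\mathcal A_n|\le e^n$, whose union contains all template algorithms. The other candidates are arbitrary. Estimate $\mathrm{InStab}(n,P)$ and $\mathrm{bal}(n,P)$ for each member of $\mathcal A_n$ by averaging over $n^3$ independent trials. Each trial uses two training samples of size $n$ and a test sample of size $n^3$. Among the candidates with estimated balance at least $\alpha$, select one with the smallest estimated instability. If there is none, select any candidate.

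Conditionally on the data used for selection, these choices form an equivariant algorithm, which we call the *selected algorithm*.

**Theorem 9 (The most stable algorithms find minimal cuts)** *Let $d\ge2$ and let $P$ have finite location information. Put $c_\alpha:=\frac2{\sqrt\pi}\mathrm{Cut}_\alpha$. Then $\mathcal M_\alpha\ne\emptyset$, and:*

1. *Every $\alpha$-balanced equivariant algorithm satisfies $\liminf_n\sqrt n\,\mathrm{InStab}(n,P)\ge c_\alpha$.*
2. *If such an algorithm satisfies $\sqrt n\,\mathrm{InStab}(n,P)\to c_\alpha$, then $\inf_{f\in\mathcal M_\alpha}D(f_n,f)\to0$ in probability.*
3. *Almost surely, the selected algorithm is $\alpha$-balanced and satisfies $\sqrt n\,\mathrm{InStab}(n,P)\to c_\alpha$. Its outputs therefore approach the minimal cuts.*

*Proof.* We begin with a compactness statement: if $\sqrt n\,\mathrm{InStab}(n,P)$ is bounded along a sequence of sample sizes, then the algorithm converges along a subsequence.

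Let $\bar f_n$ be the clustering of Corollary 4, so that $P(T_{\gamma_n}(\bar f_n))=O(\gamma_n)$. Let $A^n$ be its $k$-th cluster. Let $u_n$ be the convolution of $\mathbf 1_{A^n}$ with a standard mollifier supported in the ball of radius $\gamma_n$. Outside the tube we have $u_n=\mathbf 1_{A^n}$ and $\nabla u_n=0$. Inside it, $|\nabla u_n|\le C_d/\gamma_n$. Hence
$$\int|\nabla u_n|\,dP=O(1),\qquad\int|u_n-\mathbf 1_{A^n}|\,dP\to0.$$
As $p$ is locally bounded below on $\Omega$, Rellich's theorem gives a subsequence of $(u_n)$ that converges in $L^1_{\rm loc}(\Omega)$, and hence in $L^1(P)$. Doing this for all $k$, we obtain a clustering $f$ with $D(\bar f_n,f)\to0$. Since $\mathbb ED(f_n,\bar f_n)\to0$, the statement follows.

If the algorithm is $\alpha$-balanced, all clusters of such a limit $f$ have mass at least $\alpha$. Theorem 6 now gives Part 1. In the situation of Part 2, it shows that every subsequence has a further subsequence that converges to a member of $\mathcal M_\alpha$. This proves Part 2.

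For Part 3, note that minimizing over permutations or labels on the test sample biases the estimates by $O(n^{-3/2})$, uniformly over the candidates. Hoeffding's inequality, a union bound and the Borel–Cantelli lemma then show that, almost surely, all estimates are accurate to $n^{-3/4}$ for all large $n$.

Fix $\varepsilon>0$. Take $f$ with cluster masses at least $\alpha$ and $\mathrm{Cut}(f)\le\mathrm{Cut}_\alpha+\varepsilon$. One of its clusters has mass greater than $\alpha$. Let $x_0\in\Omega$ be a Lebesgue density point of that cluster. On a cube of side $t$ centered at $x_0$, replace $f$ by $K$ congruent slabs, one for each label. The chosen cluster loses mass $O(t^d)$, and every other cluster gains $p(x_0)t^d/K+o(t^d)$. By subadditivity, the cut grows by at most $O(t^{d-1})$. So for small $t$ all masses exceed $\alpha$, and the cut is at most $\mathrm{Cut}_\alpha+2\varepsilon$.

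By Proposition 7, some fixed template algorithm has limiting balance greater than $\alpha$ and $\limsup_n\sqrt n\,\mathrm{InStab}\le c_\alpha+4\varepsilon$. For all large $n$ it is an eligible candidate. The selected algorithm is therefore $\alpha$-balanced and obeys the same bound. Let $\varepsilon\to0$ and use Part 1. Finally, the argument for Part 2, applied to the selected algorithm, produces a member of $\mathcal M_\alpha$. □

## 5 Why the assumptions are needed

**Equivariance in the limit is not enough.** The lower bounds use equivariance at the actual sample size.

**Example 1** *Let $P=N(0,1)$, and split the line at the sample mean.*

Here $\sqrt n\,\mathrm{InStab}\to\sqrt2/\pi$, which is equality in Theorem 6 for the translation group. Now round the sample mean to the nearest multiple of $n^{-1/4}$. The limit clustering is unchanged, for every translate of $P$. Yet the instability under $P$ drops to at most $4e^{-\sqrt n/8}$, although the boundary passes through the mode.

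**Finite information is needed for the rate $1/\sqrt n$.** A distribution that can be located very precisely allows very stable boundaries anywhere.

**Example 2** *Let $p(x)$ be proportional to $(1-|x|^2)_+$, and let $G$ be the translation group.*

The integral $\int_{p>0}(a\cdot\nabla p)^2/p$ diverges for every $a\ne0$. Hence $\mathcal L=\{0\}$ and all cuts vanish. By Theorem 8, an equivariant algorithm can converge to a hyperplane through the mode with instability $o(n^{-1/2})$. Theorem 3 still applies, but with a narrower tube.

Examples 1 and 2 of Ben-David and von Luxburg (2008) take this effect to the extreme. Both put a fixed amount of mass on line segments parallel to the boundary. Any shift across the boundary, however small, is then detected by a few sample points.

**The finite sample bound must refer to the actual outputs.** Example 3 of the same paper shows that, at an arbitrarily large sample size, a stable algorithm can be far from its eventual limit. This is why Theorem 3 describes $\bar f$ and not the optimum of an objective function. Theorem 6 describes the limit, but is asymptotic.

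## 6 Discussion

The results identify a geometric principle behind stability. Every equivariant algorithm pays at least a fixed price for each piece of boundary, proportional to the density there, and the best algorithms pay nothing else. Maximizing stability under a balance constraint is therefore the same as solving a minimal cut problem. For $K=2$, dividing the optimal rescaled instability by the chance disagreement $2P(A_1)P(A_2)$ gives
$$\frac1{\sqrt\pi}\Big(\frac{\mathrm{Cut}(f)}{P(A_1)}+\frac{\mathrm{Cut}(f)}{P(A_2)}\Big),$$
a ratio cut of the kind used in spectral clustering.

Some limitations remain. A particular algorithm such as $K$-means need not attain the bound. Its stability certifies a small cut, but its instability does not certify a large one, so ranking a few candidates by stability need not rank their cuts. The template algorithms are not designed to be computationally efficient. The selection rule uses many more points than the sample size at which it compares candidates, and we claim no rate of convergence that is uniform in $P$. It remains open whether a practical algorithm attains the constant of Theorem 8 on a natural class of distributions.

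## References

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

S. Ben-David and U. von Luxburg. Relating clustering stability to properties of cluster boundaries. In *COLT*, 2008.

S. Ben-David, U. von Luxburg, and D. Pál. A sober look at clustering stability. In *COLT*, 2006.

S. Ben-David, D. Pál, and H.-U. Simon. Stability of k-means clustering. In *COLT*, 2007.

A. Ben-Hur, A. Elisseeff, and I. Guyon. A stability based method for discovering structure in clustered data. In *Pacific Symposium on Biocomputing*, 2002.

S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27, 1999.

S. Dudoit and J. Fridlyand. Bagging to improve the accuracy of a clustering procedure. *Bioinformatics*, 19, 2003.

N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent, and X. Bresson. Consistency of Cheeger and ratio graph cuts. *JMLR*, 17, 2016.

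J. Hájek. A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14, 1970.

M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. In *FOCS*, 2024.

P. Huber. *Robust Statistics*. Wiley, 1981.

T. Lange, V. Roth, M. Braun, and J. Buhmann. Stability-based validation of clustering solutions. *Neural Computation*, 16, 2004.

R. Li and J. Cao. The condition-number principle for prototype clustering. arXiv:2604.07744, 2026.

F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.

L. Modica. The gradient theory of phase transitions and the minimal interface criterion. *Archive for Rational Mechanics and Analysis*, 98, 1987.

H. Narayanan, M. Belkin, and P. Niyogi. On the relation between low density separation, spectral clustering and graph cuts. In *NIPS*, 2006.

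A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. In *ICML*, 2004.

A. Rinaldo, A. Singh, R. Nugent, and L. Wasserman. Stability of density-based clustering. *JMLR*, 13, 2012.

M. N. H. Sabit and F. Anjum. Stability of partitions induced by nearest-center assignment under perturbations. arXiv:2604.15578, 2026.

O. Shamir and N. Tishby. Model selection and stability in k-means clustering. In *COLT*, 2008a.

O. Shamir and N. Tishby. On the reliability of clustering stability in the large sample regime. In *NIPS*, 2008b.

W. Sun, X. Qiao, and G. Cheng. Stabilized nearest neighbor classifier and its statistical properties. *Journal of the American Statistical Association*, 111, 2016.

U. von Luxburg. Clustering stability: an overview. *Foundations and Trends in Machine Learning*, 2(3), 2010.
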